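# The Decision Problem for Termination of Logic Programs with Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing techniques for proving termination of logic programs with cut are sufficient criteria. We determine for which arities of predicate and function symbols, and for which nesting depths of cuts, termination is *decidable*. We consider programs without pre-defined predicates or meta-calls. For function-free programs, termination is EXPTIME-complete with arbitrary cuts. The only other case that is not already undecidable without cuts is that of monadic programs, where all arities are at most one. For cut-free monadic programs, even existential termination is decidable. If cuts are allowed but not nested, then termination of a given query, or of all ground queries, remains decidable but is hyper-Ackermann-complete, whereas termination of all queries is undecidable. With two nested cuts, termination of a given query is undecidable, even if the only function symbols are s and 0.

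## 1 Introduction

Most work on termination of logic programs concerns definite programs, cf. (De Schreye and Decorte 1994). Schneider-Kamp et al. (2010) made programs with cut accessible to termination tools by translating them into definite programs, and this approach was developed further in (Giesl et al. 2012). Their translation is sound but not complete, and they name programs that encode existential termination as a weak point. This raises the question of how much difficulty is caused by the cut itself. For unrestricted signatures, termination is already undecidable for a single definite recursive clause (Devienne et al. 1993). So the question has to be asked for those signatures where an exact analysis is conceivable.

We answer it by classifying the termination problem according to the maximal arity of predicates, the maximal arity of function symbols, and the nesting depth of cuts. The essential case is that of *monadic* programs. Without cuts, they only define regular languages (Matos 1997). With cuts, they behave very differently.

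**Example 1.** Consider the following monadic program.

```
nv(0)     ← !, fail.          (1)     skip(b(X)) ← put(X).          (6)
nv(X).                        (2)     run(X)     ← nv(X), get(X).   (7)
put(a(X)).                    (3)     get(a(X))  ← run(X).          (8)
put(X)    ← nv(X), skip(X).   (4)     get(b(X))  ← put(X), run(X).  (9)
skip(a(X)) ← put(X).          (5)
```

The atom nv(t) fails iff t is a variable or 0. So run treats a term like b(b(X)) as a queue. It removes symbols at the front, and for each b it calls put to append an a by instantiating the final variable. Every query run(t) terminates, whereas run(X) does not terminate if the cut is ignored. The queue is unreliable, since Clause (3) can also match an a that is already present. We will see that no monadic program without nested cuts can overcome this defect.

For monadic programs we obtain the following results. Cut depth 1 means that the atoms in front of a cut do not depend on cuts themselves. HAck is the class of hyper-Ackermannian problems. Its complete problems are decidable, but not in primitive recursive or even multiply recursive time.

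| cut depth | a given query | all ground queries p(t) | all queries p(t) |
|---|---|---|---|
| 0 (also existential termination) | elementary | elementary | elementary |
| 1 | HAck-complete | HAck-complete | Π⁰₁-complete |
| 2 or more | Σ⁰₁-complete | Σ⁰₁-complete | Π⁰₂-complete |

The main result is the decidability for cut depth 1. It needs no restrictions on recursion, modes, local variables, or the growth of terms. For function-free programs, termination is EXPTIME-complete at every cut depth. For all other bounds on the arities, it is undecidable without cuts.

The closest earlier results concern declarative semantics. Besides (Matos 1997), these are the regularity of least and greatest fixpoints of uniform programs (Charatonik et al. 1998) and the decidability of Clark's completion for monadic programs (Haykazyan 2014). They do not capture the order of clauses or the time at which a variable is bound, and the cut observes both. Loop checks for definite function-free programs were studied by Bol et al. (1991). Our cut depth counts the strata of Kriener and King (2011). That cuts can express instantiation tests is folklore. The decidability proof uses the classical idea of crossing sequences to obtain a well-structured transition system (Finkel and Schnoebelen 2001). The lower bounds for depth 1 build on lossy channel systems (Chambart and Schnoebelen 2008; Mayr 2003).

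After the preliminaries in Sect. 2, Sect. 3 treats function-free programs and ground queries. Sect. 4 shows that the first answers of a definite monadic program are described by a finite automaton. In Sect. 5 we use these automata to replace cuts by instantiation tests, and in Sect. 6 we bound the derivations of the resulting programs. Sect. 7 contains the lower bounds. All proofs are in the appendix.

## 2 Derivations and Cut Depth

A *program* is a finite sequence of clauses whose bodies consist of atoms and cuts. There are no pre-defined predicates and no variables in place of atoms. The predicate fail has no clauses. Programs are executed as in Prolog, with occur check, cf. (Schneider-Kamp et al. 2010, Def. 2).

A *query* is an atom over a finite signature. This signature is part of the input and contains the symbols of the program and at least one constant. A query *terminates* if the search for all its answers ends. It terminates *existentially* if it yields an answer or fails finitely. A *class* of queries has the form {p(t₁,…,tₙ) | tᵢ is ground for all i ∈ I}.

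**Definition 1 (Cut Depth).** The *cut depth* of a program is the least d for which its predicates can be given levels in {0,…,d} such that for every clause with head predicate p:

- no predicate in the body has a greater level than p, and
- if the body contains a cut, then the level of p is positive and greater than the level of each predicate to the left of a cut.

If there is no such d, the cut depth is ∞.

So the definite programs are those of cut depth 0, and Ex. 1 has cut depth 1. For cut-free programs, a *derivation* is a finite or infinite sequence of resolution steps on leftmost atoms. It need not be maximal, and we identify it with its sequence of clauses. It is *successful* if it reaches the empty goal. By König's lemma, a query terminates iff its derivations have bounded length.

A program is *function-free* if all function symbols are constants. It is *monadic* if all predicate and function symbols have arity at most 1. In the monadic case, U is the set of unary function symbols and C is the set of constants. Nullary atoms get a fresh variable as a dummy argument. For u ∈ U\* and c ∈ C, we represent the terms uX and uc by the words u and uc. Then two variable-disjoint terms unify iff one is a prefix of the other, and the longer one is their most general common instance. The occur check never applies.

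In a monadic program, distinct variables of a clause are always bound to variable-disjoint terms. So the evaluation of the body atoms with one variable does not affect the body atoms with another variable. We call this *independence*.

**Definition 2 (Flat Program).** A cut-free monadic program is *flat* if each clause has one of the following forms.

- (And) p(X) ← q₁(Z₁),…,qₘ(Zₘ), where m ≥ 0 and the Zⱼ are variables. Those different from X are called *local*.
- (Push) p(X) ← q(f(X)).
- (Pop) p(f(X)) ← q(X).
- (Const) p(c).

Every cut-free monadic program can be flattened in polynomial time, using auxiliary predicates with one clause each. This preserves termination, the answers, and their order, and it does not shorten derivations.

Finally, HAck consists of the problems decidable in time F_{ω^ω}(e(n)) for a multiply recursive function e. Here F_{ω^ω} is the function at level ω^ω of the fast-growing hierarchy (Schmitz 2016).

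## 3 From Answer Sequences to Finite Tables

Programs with cut can be described by sequences of answers (Debray and Mishra 1988). We use the observation that repeated answers are irrelevant for termination.

**Definition 3 (Stream).** A *stream* is a finite sequence of answers, taken up to renaming, followed by ∎ ("finished") or ⊥ ("unfinished"). Let Iₙ(A) be the stream produced by the query A if execution is stopped at the first call that is nested in n other calls. Let Jₙ(A) = ρ(Iₙ(A)), where ρ deletes all but the first occurrence of each answer.

**Example 2.** For the clauses e(a) and e(X) ← e(Y), n(Y,X) with the facts n(a,b) and n(b,a), the query e(X) has infinitely many answers. But Jₙ(e(X)) is e(a) e(b) ⊥ for all large n. This suffices to see that q terminates if it is defined by q ← e(X), n(X,a), !.

**Theorem 1 (Function-Free Programs).** *For function-free programs with arbitrary cuts, termination of a query or of a class of queries is EXPTIME-complete. Hardness holds without cuts.*

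For monadic programs, the same observation reduces the class of ground queries to finitely many queries.

**Theorem 2 (Small Ground Witnesses).** *Consider a monadic program with arbitrary cuts. If some ground query p(t) does not terminate, then there is such a query where the length of t is at most exponential in a polynomial of the input size.*

This does not yet decide termination, because a ground query can lead to non-ground calls.

## 4 From Definite Programs to Automata

A cut needs to know whether the preceding atoms fail and, if not, what their first answer is. For a predicate p of a definite monadic program, let

- Fail(p) = { t | p(t) fails finitely },
- First(p) = { t#z | the first answer to p(t) is p(tz) }.

**Example 3.** For the program p(b(X)), p(a(X)) ← p(X) over a, b, and 0, we have Fail(p) = a\*0. The set First(p) consists of the words aⁿ#b and of the words t# where t contains b. So all queries terminate existentially. If the clauses are swapped, then the words aⁿ#b disappear, since p(aⁿX) now diverges without an answer.

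**Theorem 3 (Regularity of First Answers).** *For definite monadic programs, Fail(p) and First(p) are regular, and automata for them can be computed in elementary time. Hence both termination and existential termination are decidable in elementary time, for single queries and for classes.*

## 5 From Cuts to Instantiation Tests

Let P be a monadic program of cut depth at most 1. We first make the effect of its cuts explicit by the usual if-then-else reading, cf. (Andrews 2003).

**Definition 4 (Guarded Derivation).** Let the i-th clause of a predicate p of level 1 be p(t) ← G₁, !, …, Gₖ, !, B, where k ≥ 0 and G₁,…,Gₖ, B are cut-free. If k ≥ 1, add the definite clause gᵢ(t) ← G₁. Replace the i-th clause by

> p(X) ← not(g_{j₁}(X)), …, not(g_{jᵣ}(X)), pᵢ(X).
>
> pᵢ(t) ← once(G₁), …, once(Gₖ), B.

Here gᵢ and pᵢ are fresh, j₁ < … < jᵣ are the indices of the earlier p-clauses with a cut, and once(G) is omitted if G is empty.

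In a *guarded derivation*, not(G) is removed in one step if G fails finitely. Likewise, once(G) is removed in one step if G has a first answer, which is then applied to the goal. Otherwise there is no step. The goal is *stuck* if G does not terminate existentially.

All these goals G only use definite predicates, so Thm. 3 applies to them. We now run the automata of Thm. 3 inside the program. A *test program* is a cut-free monadic program with one pre-defined predicate nonvar. The atom nonvar(t) is removed in one step if t is not a variable, and it fails otherwise.

**Definition 5 (Test Program N_P).** Let L be First(h) or Fail(h)#. Take a deterministic automaton for L with transition function δ. For each state r reachable by a word from U\*, introduce the clauses

> w_r(X) ← nonvar(X), w′_r(X).
>
> w′_r(f(X)) ← w_{δ(r,f)}(X). for all f ∈ U
>
> w′_r(c). for all c ∈ C such that c# is accepted from r
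>
> w_r(z). for all terms z such that #z is accepted from r

Since first answers are unique, there is at most one such z for each r. Let w_L be the predicate of the initial state.

The program N_P results from Def. 4 as follows. Replace not(g(X)) by w_{Fail(g)#}(X). For once(G), let G_Z consist of the atoms of G with the variable Z, where the ground atoms are assigned to a fresh variable. Define h_Z(Z) ← G_Z and replace once(G) by the atoms w_{First(h_Z)}(Z) for all Z.

The last clause for w_r can be used before the end of the argument is reached. This is harmless, because finite failure and first answers are stable under compatible instantiations. Therefore N_P never has to test that a term *is* a variable.

**Theorem 4 (Simulation by Tests).** *Let P be monadic with cut depth at most 1, and let A be a query.*

*(a) A terminates w.r.t. P iff its guarded derivations have bounded length and never reach a stuck goal.*

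*(b) In this case, A also terminates w.r.t. N_P, and no guarded derivation of A is longer than its longest derivation w.r.t. N_P.*

## 6 From Derivations to Words

It remains to bound the derivations of terminating test programs. Their goals are awkward to compare, since they contain arbitrarily many atoms that share parts of a growing term. Instead of following a derivation in time, we therefore follow it along the term and record the calls that arrive at each position.

Let D be a finite derivation of p(X) in a flat test program whose set of predicates, including nonvar, is Q. The steps of D form a tree, where the step for a body atom is a child of the step that introduced this atom. Let Y be the variable of the query or a local variable introduced in D. Then D binds Y = Y₀ to some f₀(Y₁), later Y₁ to some f₁(Y₂), and so on. The last of these *cells* Yᵢ remains unbound or is bound to a constant.

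**Definition 6 (Address, Entry, Column).** Each step has an *address* (Yᵢ,u), indicating that the argument of its atom is uYᵢ. The root has the address (X,ε). A child of a step with the address (Yᵢ,u) has the following address.

- (And): (Z,ε) if its atom has the local variable Z, and (Yᵢ,u) otherwise.
- (Push): (Yᵢ,fu).
- (Pop): (Yᵢ,u′) if u = fu′, and (Yᵢ₊₁,ε) if u = ε.

A step is an *entry* for Yᵢ if it is the first step on its branch whose address has the cell Yᵢ. The *column* σᵢ ∈ Q\* lists the predicates of the entries for Yᵢ in the order of execution.

**Example 4.** In Ex. 1, replace nv by nonvar, and flatten Clause (3) to put(a(X)) ← t(X) with the fact t(X). If each atom of the body put(Y), put(Y), put(Y) appends one symbol, then the columns of Y are "put put put", "t put put", "t put", and "t".

A call that has succeeded can be repeated at any later time without binding anything. This suggests the following order on columns.

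**Definition 7 (Repetition Order).** Let ≼ be the least quasi-order on Q\* with x q y z ≼ x q y q z for all q ∈ Q and x,y,z ∈ Q\*.

This is a variant of Higman's subword order that respects first occurrences. Such variants are also used in algebra, e.g., in (Draisma and Kuttler 2014). We show that non-empty columns with σᵢ ≼ σⱼ and i < j imply non-termination. This bounds the number of cells. Two further pumping arguments bound the use of (Push) and the nesting of local variables.

**Theorem 5 (Length of Derivations).** *There is a multiply recursive function e with the following property. If a query terminates w.r.t. a test program and their total size is n, then all derivations of the query have length at most F_{ω^ω}(e(n)).*

So it suffices to explore the guarded derivations up to this bound.

**Theorem 6 (Decidability for Cut Depth 1).** *For monadic programs of cut depth at most 1, termination of a given query and termination of all ground queries p(t) are decidable and belong to HAck.*

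## 7 From Machines to Logic Programs

For the lower bounds we use the predicate nv of Ex. 1. The notation p(⟨u⟩X) ← B stands for a chain of clauses that removes the symbols of u one by one and calls nv before each removal. For instance, p(⟨f⟩X) ← B stands for p(X) ← nv(X), p′(X) and p′(f(X)) ← B, with a fresh p′. Thus u is matched without instantiating the argument.

A *lossy channel system* is a finite automaton whose transitions read a message from a queue (?a) or write one to it (!a), where messages can vanish at any time. We use its states as predicates and its messages as unary function symbols.

```
q(⟨a⟩X)     ← q′(X).              for each transition from q to q′ with ?a
q(X)        ← put_a(X), q′(X).    for each transition from q to q′ with !a
put_a(X).
put_a(a(X)).
put_a(⟨b⟩X) ← put_a(X).           for all messages a, b
```

**Theorem 7 (One Cut).** *Consider monadic programs whose only cut is that of Clause (1). Termination of a given query and termination of all ground queries p(t) are HAck-hard. Termination of all queries p(t) is Π⁰₁-hard.*

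A second cut recognizes the end of a term, and then one unary function symbol suffices. We represent a number n by sⁿX. For fixed a > b ≥ 1, the following clauses increment n, multiply n by a/b if b divides n, and test that b does not divide n.

```
var(X) ← nv(X), !, fail.        var(X).
inc(X) ← var(X), succ(X).       succ(s(X)).
inc(⟨s⟩X) ← inc(X).
mul_{a,b}(X)     ← var(X).
mul_{a,b}(⟨sᵇ⟩X) ← mul_{a,b}(X), inc(X), …, inc(X).    (a−b times inc)
ndiv_b(⟨sʳ⟩X)    ← var(X).                             for 0 < r < b
ndiv_b(⟨sᵇ⟩X)    ← ndiv_b(X).
```

**Theorem 8 (Two Cuts).** *Consider monadic programs over s and 0 whose only cuts are those of nv and var. Termination of a given query and termination of all ground queries p(t) are Σ⁰₁-hard. Termination of all queries p(t) is Π⁰₂-hard.*

This completes the classification.

**Theorem 9 (Classification).** *The table in Sect. 1 holds. Moreover, consider the programs with predicates of arity at most a, function symbols of arity at most b, and cut depth at most d ≤ ∞.*

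- *Termination of a given query is decidable iff a = 0, or b = 0, or a = b = 1 and d ≤ 1.*
- *Termination of a given class of queries is decidable iff a = 0, or b = 0, or a = b = 1 and d = 0.*

## 8 Conclusions

Cuts do not change the complexity of termination for function-free programs. For monadic programs, the first level of cuts leads from elementary to hyper-Ackermannian complexity for single queries, and the second level leads to undecidability.

This limits every approach that eliminates cuts. By Thm. 1, 3, and 7, no computable transformation from monadic programs with one cut to monadic or function-free definite programs is both sound and complete for classes of queries. Moreover, a Π⁰₁-hard set is not recursively enumerable. So every sound automated technique misses some monadic program with a single cut for which all queries p(t) terminate. In contrast, existential termination of definite monadic programs can be analyzed without any loss.

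We have not determined the precise complexity in the first row of the table, nor that of cut depth 1 with only one unary function symbol.

## Appendix: Proofs

### Proof of Theorem 1

A query A terminates iff some Iₙ(A) is finished, and thus iff some Jₙ(A) is finished. We have I₀(A) = ⊥ and Iₙ₊₁ = Φ(Iₙ), where Φ evaluates the clauses for A and looks up the streams of their body atoms in Iₙ. Its intermediate results are streams of clause instances, and it uses three operations:

- Alternative clauses yield the concatenation α·β, which is α if α is unfinished.
- Conjunction maps a stream α = x₁…xᵣ e with e ∈ {∎,⊥} and a continuation κ to κ(x₁)·…·κ(xᵣ)·e.
- A cut after α yields ⊥ if α = ⊥, the stream of the remaining alternatives if α = ∎, and κ(x) if α begins with x.

Let α ⊑ β if α = β, or if α = x₁…xᵣ⊥ and β begins with x₁…xᵣ. The three operations and ρ are monotonic w.r.t. ⊑.

Applying ρ to the arguments of an operation does not change the ρ-image of its result. This is clear for concatenation and cut. In a conjunction, a repeated x only contributes if the earlier copy of κ(x) was finished, and then it only contributes repeated answers. Hence Jₙ₊₁ = ρ(Φ(Jₙ)) and J₀ ⊑ J₁ ⊑ ….

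In the function-free case, there are only exponentially many atoms and clause instances up to renaming. So this chain becomes constant after exponentially many rounds. Each round takes exponential time if ρ is applied after every operation. The final table decides termination for all queries.

For hardness, take an alternating Turing machine with polynomial space whose computations are all finite. As usual, use one predicate for each state and head position, with the tape cells as arguments. Existential branching is expressed by several clauses and universal branching by conjunction. The atom A for the initial configuration terminates, and it succeeds iff the machine accepts. With start ← A, loop and loop ← loop, the query start terminates iff the machine rejects. ∎

### Proof of Theorem 2

For a ground atom A, the stream Jₙ(A) is one of ⊥, ∎, "yes ⊥", and "yes ∎". Let J(A) be its eventual value. Let k ≥ 1 bound the lengths of the arguments of clause heads. The *profile* of a ground term t consists of

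- its first k symbols (all of them if t is shorter), and
- the values J(B[t₀]), where B is p(X) or a non-ground body atom, t₀ is a subterm of t at depth at most k, and B[t₀] results from replacing the variable of B by t₀.

There are only exponentially many profiles.

Let t and t′ have the same profile. Choose c such that J_c agrees with J on the atoms in the profile of t′. We claim that Jₙ(q(ut)) ⊑ Jₙ₊c(q(ut′)) for all q, n, and u ≠ ε.

We use induction on n, where n = 0 is trivial. The atoms q(ut) and q(ut′) match the same heads. Body atoms without the variable of the head are the same in both cases. A body atom with this variable either becomes q′(u′t) and q′(u′t′) with u′ ≠ ε, or it becomes a pair of corresponding atoms of the two profiles. So the claim follows from the induction hypothesis, the choice of c, and monotonicity.

By symmetry, J(p(ut)) = J(p(ut′)) for all u, where the case u = ε is part of the profile. Hence the subterms of a shortest non-terminating ground argument have pairwise different profiles. ∎

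### Proof of Theorem 3

Let the program be flat, and let different clauses have different local variables. Let 𝕋 = U\*C ∪ U^ω be the set of finite and infinite ground terms. A *ground derivation* uses clause instances over 𝕋.

A sequence of clauses is a derivation of p(t) iff it is the clause sequence of a ground derivation of p(α) for some α ∈ 𝕋 with prefix t. For one direction, take the limits of the bindings and replace the remaining variables by a constant. The other direction is the usual lifting, which holds for 𝕋 because the occur check never applies.

Call a derivation *live* if it is successful or infinite, and order derivations lexicographically by the positions of their clauses. By König's lemma:

- p(t) fails finitely iff it has no live derivation;
- the first answer to p(t) is computed by b iff b is successful and no live derivation of p(t) is smaller.

We express these conditions in monadic second-order logic (MSO) on an infinite tree. Its nodes are the words over the directions ↓, f for f ∈ U, and Y¹, Y² for each local variable Y. A *labeling* λ maps nodes to U ∪ C such that λ(vf) = f. Let next(vf) = v, and let next(v) = v↓ for all other nodes. The term t_λ(v) ∈ 𝕋 is λ(v) λ(next(v)) …, up to the first constant. The terms t_λ(ε) and t_λ(vYⁱ) can be prescribed freely, in the order of increasing length of v, because they occupy disjoint ↓-paths.

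A *call* is a pair (q,v) of a predicate and a node. It denotes the atom q(t_λ(v)). A clause for q is *enabled* at this call if its head argument is a variable or starts with λ(v). Its *subcalls* are as follows, where q′ is the respective body predicate:

- (And): (q′,v) for each atom q′(X), and the *local* subcall (q′,vY¹) for each atom q′(Y) with local Y;
- (Push): (q′,vf);
- (Pop): (q′,next(v)).

*Step 1: Successful and infinite derivations.* Let Ok(q) and Inf(q) be the sets of those α ∈ 𝕋 for which q(α) has a successful, respectively infinite, ground derivation. Their regularity is in the spirit of (Charatonik et al. 1998), and we give a direct argument.

For a labeling λ, let O be the least set containing each call that has an enabled clause with all subcalls in O. Let I be the greatest set of calls in which each member has an enabled clause with a subcall in I such that all preceding subcalls are in O. For these clauses of members of I, we use Y² instead of Y¹.

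Clearly (q,v) ∈ O implies t_λ(v) ∈ Ok(q), and (q,v) ∈ I implies t_λ(v) ∈ Inf(q). Conversely, every α has a labeling with t_λ(ε) = α for which both implications are equivalences. To construct it, suppose that t_λ(v) is known. For each q, choose a shortest successful and an infinite ground derivation of q(t_λ(v)), as far as they exist. Put the values of the local variables Y of their first clauses at vY¹ and vY², respectively. The converse implications follow by induction on the length and by coinduction.

So Ok(q) and Inf(q) are defined by MSO formulas that quantify existentially over λ. By (Rabin 1969), an MSO-definable set of labelings of the path ↓\* is effectively ω-regular. Running an automaton along next shows that "t_λ(v) ∈ Ok(q)" and "t_λ(v) ∈ Inf(q)" are MSO properties of λ and v. The same holds for derivations with a prescribed first clause, by copying that clause with a fresh head predicate and fresh variables.

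Now t ∈ Fail(p) iff t is not a prefix of any element of Ok(p) ∪ Inf(p). So Fail(p) is regular.

*Step 2: Representing the least successful derivation.* A *plan* consists of a labeling λ, a finite set of calls, and one enabled clause for each of these calls. The set must be closed under subcalls, the subcall relation must be acyclic, and all calls must be reachable from (p,ε). Unfolding the plan at a call c yields the clause sequence b_c of a successful ground derivation. We write b for b_{(p,ε)}. For every labeling λ′, induction on the plan shows:

> (∗) b_c is the clause sequence of a ground derivation of the atom that c denotes under λ′ iff the chosen clauses are enabled under λ′ at c and at all calls reachable from c by non-local subcalls.

Here the local variables can keep their values from λ.

Let w be the word of the labels of those nodes ↓ⁱ at which the plan uses (Pop) or (Const). These nodes form an initial segment of ↓\*. By (∗), b is a derivation of p(t) iff one of t and w is a prefix of the other, and then its answer is the longer one.

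If p(t) has a least successful derivation, then this derivation is the unfolding of a plan. To see this, take a corresponding ground proof tree. Two subtrees for the same ground atom have the same clause sequence. Otherwise, as neither sequence can be a proper prefix of the other, replacing the larger subtree by the smaller one would give a smaller successful derivation of p(t). Now fix one occurrence of each atom in the tree. Starting from (p,ε), give each call the clause and the values of the local variables of the fixed occurrence of its atom. The clause sequences get strictly shorter along subcalls. So this yields a plan with the desired unfolding.

*Step 3: Excluding smaller derivations.* Given a plan whose unfolding b is a derivation of p(t), we claim that p(t) has a live derivation smaller than b iff there are

- a path c₀ = (p,ε), …, cₙ in the plan, with a body position for each of its edges,
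- a clause E for cₙ that precedes the chosen clause, and
- a labeling λ′ where t is a prefix of t_{λ′}(ε),

such that the following conditions hold under λ′.

1. The chosen clauses are enabled at c₀,…,cₙ₋₁.
2. Each subcall of c₀,…,cₙ₋₁ to the left of the path satisfies the condition in (∗).
3. List the atom of cₙ, restricted to the first clause E, followed by the atoms of the subcalls to the right of the path in the order of execution. Either all of them have successful ground derivations, or one has an infinite ground derivation and all before it have successful ones.

If these conditions hold, then we follow b up to cₙ and continue as in 3. This is a live ground derivation that is smaller than b.

Conversely, take a live ground derivation that is smaller than b. Its first deviation from b determines the path and E. Let t_{λ′}(ε) be its initial argument. For i < n and cᵢ = (q,v), put the value of each local variable Y of the step for cᵢ at vY¹. There is no conflict, because the cᵢ are pairwise different and Y determines q. Now the calls on the path and their subcalls denote the corresponding atoms of the ground derivation. So 1–3 hold.

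Plans, paths, and the conditions 1–3 are expressible in MSO, since finiteness and reachability are. Hence First(p) is MSO-definable and thus regular. In all formulas, the nesting depth of quantifier blocks and Boolean combinations is independent of the program. Therefore the translation into automata takes elementary time.

Finally, p(t) terminates existentially iff t ∈ Fail(p) or t#z ∈ First(p) for some z. It terminates iff t ∈ Fail(p′), where p′(X) ← p(X), fail. So the questions for classes are inclusion problems for regular languages. ∎

### Proof of Theorem 4

(a) Prolog only tries a clause if, for each earlier clause with a cut, the unification with its head or its goal G₁ has failed. After each cut, it continues with just the first answer to the preceding atoms. So up to repeated evaluations of the same guards, it performs a depth-first traversal of the finitely branching tree of guarded derivations. This traversal ends iff the tree is finite and has no stuck goal.

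(b) Every call w_L(t′) terminates, since it only descends into the given term t′. Its answers are the most general common instances of t′ and tz, where t#z ∈ L, t is a prefix of t′, and tz unifies with t′.

Every derivation of h(t′) is also one of h(t). So t ∈ Fail(h) implies t′ ∈ Fail(h). If t#z ∈ First(h) and tz unifies with t′, then the least live derivation of h(t) is also a derivation of h(t′), and hence its least live one. The choice t = t′ is always available. It follows that

- w_{Fail(h)#}(t′) succeeds iff h(t′) fails finitely, and it binds nothing;
- w_{First(h)}(t′) succeeds iff h(t′) has a first answer, and all its answers equal this one.

Now consider a selected goal once(G) that is not stuck. By independence, the successful derivations of G are the merges of successful derivations of its components G_Z. If G fails finitely, then some component has no successful derivation, so the replacement of once(G) fails. If the first answer to G is computed by b, then the part of b for each component is the least live derivation of that component. Otherwise, merging a smaller live derivation with the other parts of b would give a live derivation of G smaller than b. So the replacement succeeds, and it only computes the first answer to G.

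Thus the tree of derivations w.r.t. N_P results from the finite tree of guarded derivations by replacing the evaluation of each guard by a finite tree, which may duplicate the successor goal. Each guarded step becomes at least one step. ∎

### Proof of Theorem 5

We use the following form of the length function theorem for Higman's lemma. It follows from (Schmitz and Schnoebelen 2011, Prop. 5.2 and Eq. (37)) with the control function x²+1, together with (Schmitz 2016, Sect. 4).

> Let H(k) be the maximal length of a sequence w₀, w₁, … of words over k letters such that |wᵢ| < k^{i+1} and no word is a scattered subword of a later one. For all elementary functions r and r′, there is a multiply recursive e with r(n + H(r′(n))) ≤ F_{ω^ω}(e(n)).

After adding a start clause and flattening, the query has the form p(X). Assume that it terminates, and let D be one of its derivations. Let m ≥ 2 bound the lengths of the clause bodies, and let M be the total number of body atoms. We need two observations.

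*Replay.* If q(t) has a successful derivation with the answer q(t′), then the same steps form a successful derivation for each instance of q(t′), and they do not instantiate it. This is standard for definite programs. The nonvar tests still succeed, since each new goal is an instance of the corresponding old one.

*Transfer.* For σ = q₁…qᵣ, let σ(Y) be the goal q₁(Y),…,qᵣ(Y) with unbound Y. If σ₀ is the first column of a variable Y in D, then the derivations of σ₀(Y) have bounded length. Indeed, by independence, any such derivation can replace the steps at and below the entries for Y in D, where we stop when it stops. This yields a derivation of the query that is at least as long.

**Claim 1.** *Let K = |Q|·4^{|Q|}. Each branch of D has fewer than 2^K steps whose address has a given cell.*

Let type(t) be the set of q ∈ Q such that q(t) has a successful derivation that does not instantiate t. Then

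> (∗∗) type(t) = type(t′) implies type(ut) = type(ut′) for all u ∈ U\*.

It suffices to show this for u = f. A derivation of q(ft) only accesses t in the subderivations that start after this occurrence of f is popped. These can be exchanged for subderivations on t′.

The steps of a branch with the cell Yᵢ are consecutive. Let them be n₁, n₂, … with the addresses (Yᵢ,u₁), (Yᵢ,u₂), …, where u₁ = ε. Color each step by its predicate, the type of its argument, and the type of the value of Yᵢ, all taken just before the step. There are at most K colors.

Suppose that n_a and n_b have the same color, where a < b and |u_c| ≥ |u_a| for all a ≤ c ≤ b. Then u_c = v_c u_a for suitable words v_c. Let q be the common predicate, let y be the value of Yᵢ just before n_b, and let t = u_a y and v = v_b. By the third component of the color and (∗∗), t has the type that the argument of n_a had just before n_a. So by the second component, type(t) = type(vt).

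For each t′ with type(t′) = type(t), the atom q(t′) has a non-empty derivation to a goal starting with q(vt′). To obtain it, use the clauses of n_a,…,n_{b−1}, which only pop symbols of the words v_c. The atoms to the left of this path are solved as follows. Those with local variables are solved as in D. Each of the others has succeeded before n_b, and at that time it has the form q′(v_c t). By Replay and (∗∗), q′ ∈ type(v_c t) = type(v_c t′). So q′(v_c t′) can be solved without instantiating t′.

By (∗∗), this applies to t′ = vt, v²t, …. Starting just before n_b, we obtain an infinite derivation. So there are no such a and b.

The heights |u_c| start at their minimum and change by at most 1 in each step. Let ℓ(k) be the maximal length of such a sequence with k colors and no pair a, b as above. The first color cannot occur again. Split the remaining sequence at its first return to the initial height. Both parts, if non-empty, start at their minimum. So ℓ(k) ≤ 1 + 2ℓ(k−1) and ℓ(0) = 0. This proves Claim 1.

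Consequently, below each entry for Yᵢ there are at most B = m^{2^K} entries for Yᵢ₊₁. Hence |σᵢ| ≤ B^{i+1}.

**Claim 2.** *No variable has non-empty columns σᵢ ≼ σⱼ with i < j.*

A *top run* of σ is like a finite derivation of σ(Y), except that the atoms which would become entries for the next cell Y₁ are deleted instead of being resolved. Write σ → τ if τ ≠ ε lists the predicates of the atoms deleted in some top run of σ. This relation has three properties.

(i) *If σᵢ₊₁ ≠ ε, then σᵢ → σᵢ₊₁.* Keep those steps of D that are at or below an entry for Yᵢ, but not at or below an entry for Yᵢ₊₁. No other step binds Yᵢ, and these steps do not inspect Yᵢ₊₁. So they form a top run.

(ii) *If σ → τ and τ(Y) has a derivation of length k, then σ(Y) has a longer one.* Execute the top run. In place of each deletion, execute the corresponding part of the derivation of τ(Y₁), and stop when that derivation ends. At least one step precedes the first deletion.

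(iii) *If σ → τ and σ ≼ σ′, then σ′ → τ′ for some τ′ with τ ≼ τ′.* It suffices to consider σ = x q y z and σ′ = x q y q z. If the top run does not enter z, then it is also a top run of σ′. Otherwise, it has completed the displayed occurrence of q before it enters z. At that point, we repeat the steps for this q. As in Replay, they are applicable and do not instantiate the current value of Y. So z can be executed as before. The predicates of the additional deleted atoms have already been listed for the earlier q. Hence τ ≼ τ′.

If σᵢ ≼ σⱼ for non-empty columns with i < j, then (i) and (iii) yield an infinite →-chain starting in σ₀. By (ii), σ₀(Y) has arbitrarily long derivations. This contradicts Transfer and proves Claim 2.

To count the columns, append an end marker to each column and annotate each letter with the set of letters before it. Suppose that the annotated σ is a scattered subword of the annotated τ. The end markers show that σ and τ contain the same letters, and the embedding maps first occurrences to first occurrences. So every unmatched letter of τ is a repetition, i.e., σ ≼ τ. Thus each variable has at most H(k) non-empty columns, where k = max(B+2, (|Q|+1)·2^{|Q|}).

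**Claim 3.** *Each branch of D passes to a new local variable at most M times.*

Otherwise it does so twice at the same body position of the same clause, first for a variable Y and later for a variable Y′. Let σ list the predicates that this clause applies to the local variable, up to and including that position. Then D contains a derivation of σ(Y) which in turn contains a derivation of σ(Y′). By independence, the inner derivation can be replaced by an arbitrary derivation of σ(Y′). So for every finite derivation of σ(Y) there is a longer one. Since σ is a prefix of the first column of Y, this contradicts Transfer.

By the three claims, each branch of D has at most d = (M+1)·H(k)·2^K steps. So D has at most m^d steps. As k is elementary in n, the theorem follows. ∎

### Proof of Theorem 6

Given P and a query A, compute N_P and the bound h of Thm. 5 for N_P and A. Generate all guarded derivations of A up to length h+1, evaluating the guards by Thm. 3. For this purpose, a selected goal G is used as the body of a fresh clause to decide whether it is stuck. If it is not stuck, then its result is obtained as in the proof of Thm. 4(b).

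Answer "terminating" iff no goal is stuck and no derivation has length h+1. If this is the answer, then A terminates by Thm. 4(a). If A terminates, then this is the answer by Thm. 4 and 5.

Each step increases the lengths of the goal and of its terms by at most an amount elementary in the input size. So the running time is elementary in h and the input size. The problem is therefore in HAck (Schmitz 2016, Sect. 4 and 5). For the class of ground queries, we apply this procedure to the queries given by Thm. 2. Their number and size are elementary. ∎

### Proof of Theorem 7

A message that is eventually lost may as well be lost when it is written, or be omitted from the initial queue. So we can assume that losses only happen during writing. This neither affects the existence of an infinite run from the empty queue, nor that from some queue.

The call put_a(wX) terminates, and its answers are put_a(wX) and put_a(waX). Hence q(wX) terminates iff the system has no infinite run from the state q with the queue w. The query q(w0) only simulates those runs in which all written messages are lost. So all queries q(t) terminate iff there is no infinite run from q with any queue.

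Termination of a lossy channel system from a given configuration is HAck-complete (Chambart and Schnoebelen 2008; Schmitz 2016, Sect. 6.2). We may assume that it starts in q₀ with the empty queue, since it can write its initial queue itself. This yields the claim for the query q₀(X). For ground queries, add main(X) ← q₀(Y).

Termination from *all* initial configurations is known to be undecidable for lossy machines (Mayr 2003). We give a direct reduction for the form needed here. It is Σ⁰₁-complete whether a finite set of Wang tiles can tile some torus (Gurevich and Koryakov 1972).

As messages we use the vertical colors and a separator ‡. The states are "row" and the pairs of horizontal colors. A *move* reads one message and then writes one, via an intermediate state. For each tile with the west, east, south, and north colors W, E, S, N and for each horizontal color c, we have these moves:

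- from row to (W,E), reading S and writing N;
- from (c,W) to (c,E), reading S and writing N;
- from (c,c) to row, reading ‡ and writing ‡.

A tiling of a torus yields an infinite run from the state row. The initial queue consists of the south colors of one row, followed by ‡.

Conversely, consider an infinite run. Moves do not increase the length of the queue. So eventually there are no more losses, and the length is a constant k ≥ 1. Then some configuration repeats, and we obtain a periodic sequence of moves, indexed by ℤ, in which move i+k reads what move i writes.

If none of these moves reads ‡, then placing the tile of move x+ky at (x,y) gives a doubly periodic tiling. Otherwise, let i < j be successive ‡-moves. Then j ≥ i+2, and i+ky and j+ky are successive ‡-moves for all y. The tiles between them form a row whose two ends have the same color. These rows fit vertically and are periodic in y. In both cases, the tiles can tile a torus. ∎

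### Proof of Theorem 8

By induction on n, the calls of inc, mul_{a,b}, and ndiv_b with the argument sⁿX terminate and have the following answers.

- inc has exactly one answer, with the argument sⁿ⁺¹X.
- mul_{a,b} has exactly one answer, with the argument s^{na/b}X, if b divides n. Otherwise it fails.
- ndiv_b succeeds iff b does not divide n, and it binds nothing.

Given a machine with k counters, choose primes π₁ < … < πₖ < π. As in (Minsky 1967), a number n ≥ 1 encodes the value of the i-th counter by the exponent of πᵢ in n. The additional prime π ensures that n never has to decrease. Each instruction becomes a predicate.

- An instruction q that increments counter i and continues with q′ becomes q(X) ← mul_{πᵢ,1}(X), q′(X).
- An instruction q that decrements counter i and continues with q′, or continues with q″ if the counter is zero, becomes q(X) ← mul_{π,πᵢ}(X), q′(X) and q(X) ← ndiv_{πᵢ}(X), q″(X).
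- The halting instruction has no clauses.

Add start(X) ← nv(X), q₀(X) for the initial instruction q₀. For n ≥ 1, the query start(sⁿX) terminates iff the machine halts from the counter values encoded by n. Taking n = 1 shows Σ⁰₁-hardness for single queries. For ground queries, add main(X) ← start(s(Y)).

The queries start(X) and start(0) fail. For n ≥ 1, the query start(sⁿ0) follows the same computation as start(sⁿX) until the first change of a counter, where it fails. So all queries start(t) terminate iff the machine halts for all initial counter values. This property is Π⁰₂-hard, as the machine can begin by clearing all counters except its input. ∎

### Proof of Theorem 9

The first row of the table is Thm. 3, and all lower bounds in the table are given by Thm. 7 and 8. For cut depth 1, membership in HAck is Thm. 6, which also implies membership in Π⁰₁ for the class of all queries. For arbitrary cuts, termination of a given query is in Σ⁰₁. So termination of all queries is in Π⁰₂, and termination of all ground queries is in Σ⁰₁ by Thm. 2. This settles the case a = b = 1.

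If a = 0 or b = 0, then Thm. 1 applies. If a ≥ 2 and b ≥ 1, then a two-counter machine is directly a definite program, with clauses like q(s(X),Y) ← q′(X,Y) and q(0,Y) ← q″(0,Y). If a = 1 and b ≥ 2, use the same program with q(f(X,Y)) for q(X,Y) and f(0,X) for s(X). In both cases, termination of a given query A is undecidable without cuts. The clause main ← A transfers this to classes. ∎

## References

Andrews, J. H. 2003. The witness properties and the semantics of the Prolog cut. *Theory and Practice of Logic Programming 3*, 1.

Bol, R. N., Apt, K. R., and Klop, J. W. 1991. An analysis of loop checking mechanisms for logic programs. *Theoretical Computer Science 86*.

Chambart, P. and Schnoebelen, Ph. 2008. The ordinal recursive complexity of lossy channel systems. In *Proc. LICS '08*, 205–216.

Charatonik, W., McAllester, D., Niwiński, D., Podelski, A., and Walukiewicz, I. 1998. The Horn mu-calculus. In *Proc. LICS '98*.

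Debray, S. K. and Mishra, P. 1988. Denotational and operational semantics for Prolog. *Journal of Logic Programming 5*, 1.

De Schreye, D. and Decorte, S. 1994. Termination of logic programs: The never-ending story. *Journal of Logic Programming 19/20*.

Devienne, P., Lebègue, P., and Routier, J.-C. 1993. Halting problem of one binary Horn clause is undecidable. In *Proc. STACS '93*.

Draisma, J. and Kuttler, J. 2014. Bounded-rank tensors are defined in bounded degree. *Duke Mathematical Journal 163*, 1.

Finkel, A. and Schnoebelen, Ph. 2001. Well-structured transition systems everywhere! *Theoretical Computer Science 256*.

Giesl, J., Ströder, T., Schneider-Kamp, P., Emmes, F., and Fuhs, C. 2012. Symbolic evaluation graphs and term rewriting: A general methodology for analyzing logic programs. In *Proc. PPDP '12*.

Gurevich, Yu. and Koryakov, I. 1972. Remarks on Berger's paper on the domino problem. *Siberian Mathematical Journal 13*.

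Haykazyan, L. 2014. Decidability of the Clark's completion semantics for monadic programs and queries. *Theory and Practice of Logic Programming*. arXiv:1410.6505.

Kriener, J. and King, A. 2011. RedAlert: Determinacy inference for Prolog. *Theory and Practice of Logic Programming 11*. arXiv:1109.2548.

Matos, A. B. 1997. Monadic logic programs and functional complexity. *Theoretical Computer Science 176*.

Mayr, R. 2003. Undecidable problems in unreliable computations. *Theoretical Computer Science 297*.

Minsky, M. L. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.

Rabin, M. O. 1969. Decidability of second-order theories and automata on infinite trees. *Transactions of the AMS 141*.

Schmitz, S. 2016. Complexity hierarchies beyond elementary. *ACM Transactions on Computation Theory 8*, 1. arXiv:1312.5686.

Schmitz, S. and Schnoebelen, Ph. 2011. Multiply-recursive upper bounds with Higman's lemma. In *Proc. ICALP '11*, LNCS 6756, 441–452. Full version arXiv:1103.4399.

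Schneider-Kamp, P., Giesl, J., Ströder, T., Serebrenik, A., and Thiemann, R. 2010. Automated termination analysis for logic programs with cut. *Theory and Practice of Logic Programming 10*. arXiv:1007.4908.
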